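# Rank Collapse in Iterative Inversion: A Fourth Stability Condition for Blind Source Separation with Two Nonlinearities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iterative inversion (II) algorithms have three known stability conditions, stated for both instantaneous and convolutive mixtures. We show that these conditions do not guarantee convergence from an arbitrarily small initial interference, and we identify the missing one:**

$$E[f']\,E[g']\,E[s^2]\le E[f']\,E[sg]+E[g']\,E[sf].$$

**We study the averaged algorithms with small steps and untruncated filters, for i.i.d. real sources with a common symmetric law and all moments finite, and for smooth, odd, nondecreasing nonlinearities with polynomially bounded derivatives. Under all four conditions, the algorithms converge from every bounded, strictly positive-real system with small enough interference, uniformly in the number of sources and the filter length. If only the first three hold, there are minimum-phase channels with arbitrarily small interference for which the equalizer erases a frequency band. We determine the critical channel gain for this effect. For large instantaneous mixtures of $N$ sources, the same mechanism produces a family of stable singular equilibria with order $N^2$ parameters. The fourth condition is automatic when one function is linear, and interchanging the functions cannot restore it.**

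***Index Terms*—Blind source separation (BSS), equivariant algorithms, iterative inversion, multichannel blind deconvolution, spurious equilibria, stability.**

## I. INTRODUCTION

In blind source separation (BSS), $N$ independent sources $s[k]$ pass through an unknown linear system $H$, and a second system $W$ is adapted to undo the mixture. The outputs are $y=Gs$, where $G=WH$ is a matrix for instantaneous mixtures and a matrix filter for convolutive ones.

The iterative inversion (II) approach of Cruces-Alvarez, Cichocki and Castedo-Ribas [1] adapts $W$ by means of the correlation $R=E[f(y)g(y)^T]$, where $f$ and $g$ act componentwise. In terms of $G$, its two algorithms are

$$\text{II1:}\quad G_{n+1}=\big(I+\mu_n(R(G_n)-I)\big)^{-1}G_n,\tag{1}$$

$$\text{II2:}\quad G_{n+1}=\big(I-\mu_n(R(G_n)-I)\big)G_n.\tag{2}$$

They include the rule of Cichocki and Unbehauen [2] and, for linear $g$, the relative or natural gradient rule [3], [4].

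The existing stability theory rests on linearization at $G=I$. Amari *et al.* [4] treated one nonlinearity, and [5] gives a recent rigorous account. The conditions for two nonlinearities are in [1, Theorem 1]. Natural gradient deconvolution [6] was analyzed in [7], [8]. For two nonlinearities, [1, Theorem 2] regards a convolutive mixture as an instantaneous one of very large dimension, and concludes that the same conditions apply.

In large dimension, however, there are two different ways of being close to separation. Linearization requires $G-I$ to be small as an operator, that is, at every frequency. Performance is measured by the interference energy at the outputs, as in the index [1, eq. (77)]. A channel with a narrow dip has very little interference and yet lies outside the linear regime.

In this paper we determine what the algorithms do in that situation, under the assumptions of Section II-A. A quadratic term of $R$ survives as the interference tends to zero, and it decides whether singular systems repel or attract the iterates. This gives a fourth stability condition, which is necessary and sufficient for convergence from positive-real systems with small interference.

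Equivariant rules are known to preserve invertibility for finite times [10], and the step size in [1] is designed for that purpose. Our examples respect this safeguard and become singular in the limit. They involve no filter truncation, which is a known cause of bias [9]. Amari and Cardoso [11] showed that a second nonlinearity does not improve asymptotic efficiency, while [1, Sec. V-C] suggests that it may improve nonlocal convergence. Our results give an exact limit on that freedom. We are not aware of an earlier statement of the fourth condition or of the collapse it prevents.

Section II reduces the correlation to a quadratic expression. Section III presents the stability analysis, and Section IV treats convolutive mixtures. Section V examines particular algorithms and Section VI concludes. The longer proofs are in the appendixes.

## II. THE ITERATIVE INVERSION ALGORITHMS AT SMALL INTERFERENCE

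### A. Assumptions and Notation

We index the source samples by $\Lambda=\{1,\dots,N\}$ in the instantaneous case and by $\Lambda=\{1,\dots,N\}\times\mathbb Z$ in the convolutive case. Systems are bounded operators on $\ell^2(\Lambda)$, and $\|\cdot\|$ is the operator norm. The correlation $R(G)_{ij}=E[f(y_i)g(y_j)]$ is an exact expectation, taken at all lags.

Throughout the paper we assume the following.

1. The $s_i$, $i\in\Lambda$, are independent copies of a real symmetric variable $s$ with all moments finite.
2. The functions $f$ and $g$ are smooth, odd and nondecreasing, and each derivative grows at most polynomially.
3. The sources are scaled so that $E[f(s)g(s)]=1$.
4. The constants
$$a=E[f']E[sg],\quad b=E[g']E[sf],\quad \kappa=E[sf'g+sfg']$$
satisfy $\kappa>0$ and $a>b$.

Since $b\ge0$, assumption 4 is exactly the set of three conditions [1, eqs. (20)–(22)] for sources with a common law. For $N=1$ it is applied to a source and its delayed copies. We introduce two more constants:

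$$c=E[f']E[g']E[s^2],\qquad \lambda=c-a-b.$$

The *fourth condition* is

$$c\le a+b.\tag{3}$$

When it fails, we call $\sigma_*=\lambda/c\in(0,1)$ the *critical gain*.

Let $\operatorname{dg}X$ be the diagonal part of $X$ and let $\operatorname{sym}X=(X+X^T)/2$. Let $\iota(X)$ be the supremum of the Euclidean norms of the rows and columns of $X$. We call $\iota(G-I)$ the *interference* of $G$. For fixed $N$ and small $\iota(G-I)$, the index [1, eq. (77)] is comparable to $\iota(G-\operatorname{dg}G)^2$. We have $\|\operatorname{dg}X\|\le\iota(X)\le\|X\|$ and

$$\begin{aligned}\iota(XBY)&\le\|B\|\max\{\iota(X)\|Y\|,\ \|X\|\iota(Y)\},\\ \|\operatorname{dg}(XBY)\|&\le\|B\|\,\iota(X)\,\iota(Y).\end{aligned}\tag{4}$$

Write $\Delta=G-I$, $F=R(G)-I$ and $V(G)=FG$. Both algorithms have the form $G_{n+1}=G_n-\mu_nX_n$, where

$$X_n=V_n\ \ \text{(II2)},\qquad X_n=(I+\mu_nF_n)^{-1}V_n=V_n-\mu_nF_n(I+\mu_nF_n)^{-1}V_n\ \ \text{(II1)}.\tag{5}$$

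The steps $\mu_n>0$ may depend on the iterates, and we set $t_n=\sum_{j<n}\mu_j$. Every result applies to both algorithms. The positive constants $C$ and $\gamma$ may change from line to line.

### B. Reduction of the Nonlinear Correlation

Define

$$P(\Delta)=a\Delta+b\Delta^T+c\Delta\Delta^T=cGG^T+(a-c)G+(b-c)G^T+\lambda I.\tag{6}$$

*Lemma 1:* On each ball $\|\Delta\|\le M$, the map $R$ is bounded and has a bounded, Lipschitz derivative $DR$. Moreover, with $\iota=\iota(\Delta)$,

$$\|F-P(\Delta)\|\le C\big(\|\operatorname{dg}\Delta\|+\iota^2\big),\tag{7}$$

$$\|\operatorname{dg}F-\kappa\operatorname{dg}\Delta\|\le C\iota^2,\tag{8}$$

$$\|DR[X]-DP[X]\|\le C\big(\|\operatorname{dg}X\|+\sqrt\iota\,\|X\|\big),\tag{9}$$

$$\|\operatorname{dg}DR[X]-\kappa\operatorname{dg}X\|\le C\iota\|X\|.\tag{10}$$

All constants depend only on $M$, $f$, $g$ and the source law.

The proof is given in Appendix I. The lemma does not require $\|\Delta\|$ to be small. Replacing a nonlinearity by a linear term plus a nearly white residual is an idea that goes back to Bussgang [12], and it also appears in the theory of kernel random matrices [13].

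To see the role of $\lambda$, let $K=G^{-1}$. From (6),

$$K(\operatorname{sym}P)K^T=cI-(c+\lambda)\operatorname{sym}K+\lambda KK^T.\tag{11}$$

Along the flow $\dot G=-PG$, the derivative of $KK^T$ is twice this expression. The last term dominates in the directions where $G$ is nearly singular. It restores $G$ if $\lambda<0$ and drives it toward singularity if $\lambda>0$.

## III. STABILITY ANALYSIS

We first study the algorithms near $I-\Pi$, where $\Pi$ is an orthogonal projection whose range is spread over many coordinates.

*Theorem 1:* Fix $\bar\mu<2/\max\{\kappa,a+b,c\}$. There are $\delta,\gamma,C>0$, independent of $\Lambda$, with the following property. Suppose that

1. $\Pi$ is an orthogonal projection with $\tau=\sup_i\Pi_{ii}\le\delta$;
2. either $\Pi=0$ or $c>a+b$;
3. $\|G_0-(I-\Pi)\|\le\delta$, and $\mu_n\le\bar\mu$ for all $n$.

Then $G_n$ has a limit $G_\infty$, with $\|G_n-G_\infty\|\le Ce^{-\gamma t_n}$ and

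$$\|G_n-G_0\|\le C\|V(G_0)\|\le C^2\big(\|G_0-(I-\Pi)\|+\tau\big).\tag{12}$$

If $t_n\to\infty$, then $G_\infty$ is an equilibrium and $\Pi$ maps $\ker G_\infty$ bijectively onto the range of $\Pi$. If in addition $\Pi=0$, then $G_\infty=I$.

The proof is given in Appendix II. The case $\Pi=0$ confirms that the conditions of [1] suffice for local stability in the operator norm. The case $\Pi\neq0$ gives the collapse.

*Corollary 1:* Consider instantaneous mixtures with $c>a+b$, $\mu_n\le\bar\mu$ and $t_n\to\infty$. There is $\delta'>0$, independent of $N$, such that for each $1\le k<\delta'N$ the algorithms have a $k(N-k)$-parameter family of distinct, Lyapunov stable equilibria of rank $N-k$. For large $N$, a nonempty open set of invertible matrices with interference at most $2/\sqrt N$ is attracted to singular matrices.

*Proof:* The projections of rank $k$ with $\tau<\delta'$ form an open subset of the Grassmannian. It is nonempty because some such projection has constant diagonal $k/N$ [16]. Start from $G_0=I-\Pi$. The updates multiply on the left, so $G_\infty\Pi=0$. By Theorem 1, the kernel of $G_\infty$ is then exactly the range of $\Pi$, so different projections give different equilibria.

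For small $\delta'$, (12) places $G_\infty$ in the interior of the ball of Theorem 1. The first inequality in (12) and the continuity of $V$ give Lyapunov stability. For the last assertion take $\Pi=\mathbf 1\mathbf 1^T/N$ and the invertible matrices at distance less than $1/N$ from $I-\Pi$. ∎

The normalized step of [1, eq. (40)], with $\eta\le\bar\mu$, is bounded above by $\bar\mu$ and stays bounded away from zero along these trajectories. It therefore does not prevent the collapse.

The next theorem shows that the fourth condition does prevent it. We call $G$ *strictly positive-real* if $\operatorname{sym}G\ge mI$ for some $m>0$. This includes every system with $\|G-I\|<1$.

*Theorem 2:* Fix $0<m\le M$. There are $\delta,\bar\mu,\gamma,C>0$, independent of $\Lambda$, with the following property. Suppose that

1. $\operatorname{sym}G_0\ge mI$, $\|G_0\|\le M$ and $\iota(G_0-I)\le\delta$;
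2. $\mu_n\le\bar\mu$ and $t_n\to\infty$;
3. either $c\le a+b$, or else $G_0=G_0^T$ and $m>\sigma_*$.

Then $\|G_n-I\|\le Ce^{-\gamma t_n}$.

The proof is given in Appendix III.

## IV. EXTENSION TO CONVOLUTIVE MIXTURES

A filter $G$ has an $N\times N$ frequency response $G(\omega)$. Its norm is the essential supremum of $\|G(\omega)\|$, and transposition becomes conjugate transposition. By stationarity, $R(G)$ is again a filter.

Theorem 1 applies when $\Pi$ is an ideal narrow band-pass filter, so there are stable band-stop equilibria. Their responses are discontinuous, and a finite impulse response (FIR) channel is not uniformly close to them. We now show that FIR channels nevertheless lose whole bands.

### A. Stability Analysis

*Theorem 3:* Let $c>a+b$, and fix $N$, $M$ and $0<\sigma<\sigma_*$. There are $\delta,\bar\mu,\gamma,C>0$ with the following property. Suppose that

1. $G_0$ is a filter with a bounded inverse, $\|G_0\|\le M$ and $\iota(G_0-I)\le\delta$;
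2. $\mu_n\le\bar\mu$ for all $n$.

Then $\iota(G_n-I)\le C\iota(G_0-I)$ for all $n$. For almost every $\omega$, the least singular value satisfies

$$\sigma_{\min}(G_0(\omega))\le\sigma\quad\Longrightarrow\quad\sigma_{\min}(G_n(\omega))\le\sigma e^{-\gamma t_n}\ \text{ for all }n.\tag{13}$$

The proof is given in Appendix IV. The first conclusion excludes an escape to another delay or permutation. The second shows that a dip below $\sigma$ is never filled, for any rule that chooses small steps, including [1, eq. (71)] with small $\eta$. If $t_n\to\infty$, the dip becomes a null. The critical gain $\sigma_*$ cannot be increased: by Theorem 2, zero-phase systems whose gain stays above it are equalized when their interference is small enough.

Call separation *stable in the interference* if, for all $0<m\le M$, there are $\delta,\bar\mu>0$ such that $G_n\to I$ for every FIR $G_0$ and every step sequence satisfying hypotheses 1 and 2 of Theorem 2.

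*Corollary 2:* For each $N\ge1$, separation is stable in the interference if and only if $c\le a+b$.

*Proof:* Sufficiency is Theorem 2. If $c>a+b$, choose $(a+b)/c<\rho<1$ and let

$$G_0(z)=\Big(1-\frac\rho L\sum_{k=1}^Lz^{-k}\Big)I.$$

This channel is minimum-phase, with $\operatorname{sym}G_0\ge(1-\rho)I$, $\|G_0\|\le2$ and interference $\rho/\sqrt L$. Its gain at $\omega=0$ is $1-\rho<\sigma_*$. Fix $\sigma\in(1-\rho,\sigma_*)$ and a small constant step. For all large $L$, (13) shows that $G_n(\omega)\to0$ almost everywhere on an interval around zero. ∎

### B. Loss of Performance

For $N=1$, the index of [1] is

$$J(G)=2\left(\frac{\sum_kG[k]^2}{\max_kG[k]^2}-1\right).$$

In the rest of this section we take $N=1$ and $W_0=1$, so that $G_0=H$. The steps are sufficiently small and $t_n\to\infty$. Adaptation can then be worse than leaving the channel unequalized.

*Corollary 3:* Let $c>a+b$ and $A<c^2/(a+b)^2$. There are FIR channels $H$ with arbitrarily small $J(H)>0$ such that $\liminf_nJ(G_n)\ge A\,J(H)$.

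*Proof:* Fix $\rho\in((a+b)/c,1)$ with $A\rho^2<1$, and fix $\sigma\in(1-\rho,\sigma_*)$. Let $B$ be a symmetric frequency interval of small normalized measure $\nu$. Take for $H$ a Fejér mean of $1-\rho\mathbf 1_B$, so that $1-\rho\le H\le1$. As its order grows,

$$J(H)\to\frac{2\rho^2\nu(1-\nu)}{(1-\rho\nu)^2},$$

and the set $\{H\le\sigma\}$ has measure $\nu'\to\nu$.

By Theorem 3, $G_n\to0$ uniformly on that set, up to a null set, while $\sum_kG_n[k]^2\ge1/4$. The Cauchy–Schwarz inequality gives

$$\max_kG_n[k]^2\le(1-\nu')\sum_kG_n[k]^2+o(1).$$

Hence $\liminf J(G_n)\ge2\nu'$. This exceeds $AJ(H)$ for small $\nu$ and large order. ∎

The dips need not be designed, since a weak diffuse echo produces them by chance.

*Corollary 4:* Fix $0<\rho<1$. Let $H[0]=1$, and let $H[1],\dots,H[L]$ be independent centered Gaussians of variance $\rho^2/(L\log L)$. As $L\to\infty$, $J(H)\to0$ in probability. With probability tending to one, and with a step bound independent of $L$:

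1. $H$ is minimum-phase;
2. if $c\le a+b$, then $G_n\to1$;
3. if $\rho c>a+b$, then $G_n(\omega)\to0$ on a set of positive measure.

*Proof:* Put $v=\rho^2/\log L$ and $\Delta=H-1$. The expected echo energy is $v\to0$, which gives the claim about $J(H)$.

We bound $\|\Delta\|$ by a grid argument in the manner of Salem and Zygmund [15]. Fix a large integer $q$ and take $qL$ equally spaced frequencies. As a vector in $\mathbb R^2$, $\Delta(\omega)$ has covariance eigenvalues $v(1\pm|D(\omega)|)/2$, where

$$|D(\omega)|=\Big|\frac1L\sum_{k=1}^Le^{-2ik\omega}\Big|\le\frac1{L|\sin\omega|}.$$

At all but $O(q^2)$ grid points we have $|D|\le1/q$, and there

$$\Pr(|\Delta(\omega)|>x)\le L^{-x^2/(\rho^2(1+1/q))}.$$

At the remaining points Chebyshev's inequality suffices. By Bernstein's inequality, $\|\Delta\|$ is at most $(1-\pi/q)^{-1}$ times the grid maximum. For large $q$, a union bound therefore gives $\|\Delta\|\le(1+\rho)/2$ with probability tending to one. This proves 1), and Theorem 2 gives 2).

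For 3), choose $x,r>0$ with $(a+b)/c<x-r<x+r<\rho$. The values $\Delta(2\pi j/L)$, $1\le j<L/2$, are independent circular Gaussians of variance $v$. For large $L$, each lies within $r$ of $-x$ with probability at least $L^{-(x+r)^2/\rho^2}$. With probability tending to one, at least one does. At that frequency $|H|\le1-x+r<\sigma_*$. Continuity and Theorem 3, with a fixed $\sigma\in(1-x+r,\sigma_*)$, finish the proof. ∎

## V. RELATION WITH EXISTING ALGORITHMS

### A. Algorithms with One Linear Function

Expanding the product gives

$$\lambda+1=E\big[(f(s)-E[f']s)\,(g(s)-E[g']s)\big].$$

Thus (3) says that the nonlinear residuals of $f$ and $g$ have cross-moment at most one. If either function is linear, then $\lambda=-1$. Theorem 2 therefore covers natural gradient deconvolution [6] and its interchanged form under the classical conditions alone.

### B. Power Nonlinearities

Let $f(y)=y^p$ and $g(y)=y^q$ with odd $p>q$. For binary sources, $a=p$, $b=q$, $c=pq$ and $\kappa=p+q$. The classical conditions always hold, but (3) fails for every $q\ge3$, and

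$$\sigma_*=1-\frac1p-\frac1q.$$

For $(p,q)=(5,3)$ the critical gain is $7/15$. As $p$ and $q$ grow, arbitrarily shallow dips are erased, and the factor in Corollary 3 is unbounded.

For uniform sources, $a/c=3/(q+2)$ and $b/c=3/(p+2)$. Hence (3) fails exactly when $(p-1)(q-1)>9$.

### C. Interchange of the Nonlinearities

The remedy for instability in [1, Corollary 3] is to interchange $f$ and $g$. This swaps $a$ and $b$ and leaves (3) unchanged.

For example, take $f(y)=\tanh(10y)$ and $g(y)=y^3$. Let $s$ take the values $0,h,-h$ with probabilities $1/2,1/4,1/4$. The scaling equation $h^3\tanh(10h)=2$ gives $h>1.25$. Since $E[f']\ge5$,

$$\frac ac=\frac23,\qquad\frac bc\le\frac1{5h}<0.16.$$

In this order the classical conditions hold, but $\sigma_*>0.17$. In the opposite order the classical conditions fail. Neither order satisfies all four conditions.

## VI. CONCLUSION

Under the assumptions of Section II-A, the classical conditions describe the II algorithms in a small operator-norm neighborhood of separation. For small steps, they extend to all bounded, strictly positive-real systems of small interference exactly when $c\le a+b$. Otherwise the algorithms can lose rank in large instantaneous mixtures and erase frequency bands in convolutive ones. We have not treated sampling noise, truncated filters, complex signals, unequal source laws or discontinuous functions such as the signum.

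## APPENDIX I: REDUCTION OF THE CORRELATION

For a family $\xi=(\xi_i)$ of random variables, let $[\xi]$ be the supremum of $\|\sum_it_i\xi_i\|_{L^2}$ over finitely supported unit vectors $t$. Then

$$\|E[\xi\zeta^T]\|\le[\xi]\,[\zeta].\tag{14}$$

Khintchine's inequality gives $\|\sum_kv_ks_k\|_{L^p}\le C_p|v|$ for $v\in\ell^2$. Together with Hölder's inequality, this controls all polynomial factors below.

**A variance bound.** Let $z_i=((A_1s)_i,\dots,(A_ds)_i)$ and $u_{ik}=((A_1)_{ik},\dots,(A_d)_{ik})$, for bounded operators $A_l$. Let $\xi_i=\Phi(z_i)$, where $\Phi$ is smooth and odd with polynomially bounded derivatives. Then $E\xi_i=0$. Let $z_i^{(k)}$ be $z_i$ with $s_k$ replaced by an independent copy, and define $r_{ik}$ by

$$\Phi(z_i)-\Phi(z_i-s_ku_{ik})=s_k\,u_{ik}\cdot\nabla\Phi(z_i^{(k)})+r_{ik}.\tag{15}$$

Taylor's formula gives $\|r_{ik}\|_{L^2}\le C|u_{ik}|^2$. If $\varrho$ bounds all row and column sums of the matrix $(\|r_{ik}\|_{L^2})$, then

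$$[\xi]\le C\Big(\sum_l\|A_l\|\sup_i\|\partial_l\Phi(z_i)\|_{L^2}+\varrho\Big).\tag{16}$$

Indeed, the Efron–Stein inequality [14] gives $\operatorname{Var}Y\le\sum_kE(Y-Y_k)^2$ whenever $Y_k$ does not depend on $s_k$. Apply it to $Y=\sum_it_i\xi_i$, with $Y_k$ obtained by setting $s_k=0$, and use (15). The family $(z_i^{(k)})_i$ is independent of $s_k$ and has the law of $(z_i)_i$. The main terms of (15) thus contribute

$$E[s^2]\;E\Big|\sum_lA_l^T\big(t_i\,\partial_l\Phi(z_i)\big)_i\Big|^2.$$

The remainders contribute at most $\varrho^2$, by Minkowski's inequality and Schur's test. This proves (16).

**Smoothness.** Let $\|X\|,\|Y\|\le1$. By (16), the families

$$f(y_i),\qquad f'(y_i)(Xs)_i,\qquad f''(y_i)(Xs)_i(Ys)_i$$

satisfy $[\cdot]\le C$, and so do those formed with $g$. Differentiate $R$ entrywise under the expectation. By (14), $R$ and its first two directional derivatives are bounded in operator norm. Taylor's formula then gives the asserted smoothness.

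**Proof of (7).** Since $R$ and $P$ are Lipschitz on balls, we may remove the diagonal of $\Delta$ at a cost $C\|\operatorname{dg}\Delta\|$. Assume therefore that $\operatorname{dg}\Delta=0$. Then $e_i=(\Delta s)_i$ is independent of $s_i$, and $\|e_i\|_{L^p}\le C_p\iota$. Write

$$f(y_i)=\big(f(s_i)+E[f']e_i\big)+p_i+q_i+\Psi(s_i,e_i),$$

where

$$\begin{aligned}p_i&=(f'(s_i)-E[f'])\,e_i+\tfrac12f''(s_i)(e_i^2-Ee_i^2),\\ q_i&=\tfrac12f''(s_i)\,Ee_i^2,\\ \Psi(s,e)&=f(s+e)-f(s)-f'(s)e-\tfrac12f''(s)e^2.\end{aligned}$$

The $q_i$ are independent and centered, so $[q]\le C\iota^2$.

Up to polynomial factors, $\Psi$ and $\partial_s\Psi$ are $O(|e|^3)$, and $\partial_e\Psi$ is $O(e^2)$. Apply (16) with $A_1=I$ and $A_2=\Delta$. For $k\ne i$ we have $\|r_{ik}\|_{L^2}\le C\Delta_{ik}^2$. For $k=i$, each term of (15) has $L^2$ norm $O(\iota^3)$. Hence $\varrho\le C\iota^2$ and $[\Psi]\le C\iota^2$.

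The orthogonal Hoeffding decomposition $p_i=\sum_Sp_{i,S}$ (see [14]) involves only sets $S$ that contain $i$ and have two or three elements. Consequently

$$\Big\|\sum_it_ip_i\Big\|_{L^2}^2=\sum_S\Big\|\sum_{i\in S}t_ip_{i,S}\Big\|_{L^2}^2\le3\sum_it_i^2\|p_i\|_{L^2}^2,$$

so $[p]\le C\iota$. Moreover, $p_i$ is orthogonal to every sum of functions of single source samples, and in particular to $g(s_j)+E[g']e_j$.

Decompose $g(y_j)$ in the same way. By this orthogonality and (14),

$$R=E\big[(f(s)+E[f']\Delta s)(g(s)+E[g']\Delta s)^T\big]+O(\iota^2)=I+P(\Delta)+O(\iota^2).$$

**Proof of (8)–(10).** Let $\phi=fg$ and let $\Delta$ be general. Then

$$R_{ii}=E\phi(s_i+(\Delta s)_i)=1+\kappa\Delta_{ii}+O(\iota^2),$$

$$DR[X]_{ii}=E[\phi'(y_i)(Xs)_i]=\kappa X_{ii}+O(\iota\|X\|).$$

These are (8) and (10).

The map $\mathcal N=F-P$ has a bounded, Lipschitz derivative. If $\operatorname{dg}X=0$ and $\|X\|=1$, then (7) gives, for bounded $h>0$,

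$$h\|D\mathcal N[X]\|\le\|\mathcal N(\Delta+hX)\|+\|\mathcal N(\Delta)\|+Ch^2\le C(\iota+h^2).$$

Take $h=\sqrt\iota$, or let $h\to0$ if $\iota=0$. Splitting a general $X$ into its diagonal and off-diagonal parts proves (9). ∎

## APPENDIX II: CONVERGENCE NEAR A PROJECTION

Let $Q=I-\Pi$. We write operators in blocks, with index 1 for the range of $Q$ and index 2 for the range of $\Pi$. If $\Pi=0$, all blocks with an index 2 are absent.

We work in the ball $\|G-Q\|\le r$, with $\tau\le r$. The symbol $o(1)$ denotes a quantity that tends to zero with $r$, uniformly in everything else. Since $\iota(\Pi)=\sqrt\tau$ and $P(-\Pi)=\lambda\Pi$, Lemma 1 gives

$$F=\lambda\Pi+O(\|G-Q\|+\tau),\qquad V=O(\|G-Q\|+\tau).\tag{17}$$

In particular, $\iota(\Delta)$ and $\iota(F)$ are $o(1)$. From $DV[X]=DR[X]G+FX$ and (4), (9), (10),

$$\begin{aligned}DV[X]&=aXQ+(bI-c\Pi)X^TQ+\lambda\Pi X+O(\|\operatorname{dg}X\|)+o(1)\|X\|,\\ \operatorname{dg}DV[X]&=\kappa\operatorname{dg}X+o(1)\|X\|.\end{aligned}\tag{18}$$

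The block 12 is not damped in (18), but $V$ has almost no component there. To see this, put $T=G_{11}^{-1}G_{12}=o(1)$ and $\Sigma=G_{22}-G_{21}T$. The operator $G$ maps $(-Tx,x)$ to $(0,\Sigma x)$. Since $V=FG$,

$$V_{12}-V_{11}T=F_{12}\Sigma,\qquad V_{22}-V_{21}T=F_{22}\Sigma.$$

By (17), $F_{22}=\lambda I+o(1)$ and $F_{12}=o(1)$. Therefore

$$\|\Sigma\|\le C\|V\|,\qquad\|V_{12}\|\le o(1)\|V\|.\tag{19}$$

Consider one step of size $\mu$ between two points of the ball, taking $V$ to $V'$. By (5) and (17), its direction is $X=(Q+\theta\Pi)V+o(1)\|V\|$. Here $\theta=1/(1+\mu\lambda)$ for II1 with $\Pi\ne0$, and $\theta=1$ otherwise. By (4), $\operatorname{dg}X=\operatorname{dg}V+o(1)\|V\|$. Integrating (18) along the step and using (19), we obtain

$$\begin{aligned}V'_{11}&=V_{11}-\mu(aV_{11}+bV_{11}^T)+\mu\mathcal E_1,\\ V'_{21}&=(1-\mu\theta(c-b))V_{21}+\mu\mathcal E_2,\\ V'_{22}&=(1-\mu\theta\lambda)V_{22}+\mu\mathcal E_3,\\ \operatorname{dg}V'&=(1-\mu\kappa)\operatorname{dg}V+\mu\,o(1)\|V\|,\end{aligned}$$

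where $\|\mathcal E_j\|\le C\|\operatorname{dg}V\|+o(1)\|V\|$.

The relevant rates are $a+b$, $a-b$ and $\kappa$, together with $\theta(c-b)$ and $\theta\lambda$ when $\Pi\neq0$. They are bounded away from zero and do not exceed $\max\{\kappa,a+b,c\}$. Hence there is $\gamma>0$ such that $|1-\mu x|\le1-3\gamma\mu$ for every rate $x$ and every $\mu\le\bar\mu$. Define

$$\mathcal L(V)=\|\operatorname{sym}V_{11}\|+\|V_{11}-\operatorname{sym}V_{11}\|+\|V_{21}\|+\|V_{22}\|+A\|\operatorname{dg}V\|.$$

For small $r$, (19) gives $\|V\|\le2\mathcal L(V)$. Choose $A$ large enough to absorb the terms $C\|\operatorname{dg}V\|$, and then $r$ small enough to absorb the terms $o(1)\|V\|$. The result is

$$\mathcal L(V')\le(1-\gamma\mu)\,\mathcal L(V).$$

If $G_0,\dots,G_n$ lie in the ball, then

$$\sum_{j\le n}\|G_{j+1}-G_j\|\le C\mathcal L(V_0)\sum_{j\le n}\mu_j\prod_{i<j}(1-\gamma\mu_i)\le C\|V_0\|.$$

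For small $\delta$, (17) shows that $G_{n+1}$ is also in the ball. Induction proves (12). The same bound started at time $n$ gives convergence and $\|G_n-G_\infty\|\le Ce^{-\gamma t_n}$.

If $t_n\to\infty$, then $V(G_\infty)=0$. By (19), $\Sigma=0$, so $\ker G_\infty=\{(-Tx,x)\}$, as claimed. If $\Pi=0$, then $G_\infty$ is invertible and $F=0$ there. Equations (8) and (7) then give $(a-b)\|\Delta\|\le C\|\Delta\|^2$, which forces $\Delta=0$ for small $r$. ∎

## APPENDIX III: SUFFICIENCY OF THE FOURTH CONDITION

**The reduced flow.** We first show that the solution of $\dot G=-P(G-I)G$ with $G(0)=G_0$ is bounded and tends to $I$, uniformly in $\Lambda$ and in the admissible $G_0$. This part does not use small interference.

If $\lambda>0$, then $G_0$ is symmetric with spectrum in $[m,M]\subset(\sigma_*,\infty)$. The flow acts on the spectrum by $\dot x=-cx(x-1)(x-\sigma_*)$, and the claim follows.

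Now let $\lambda\le0$. The solution is invertible for as long as it exists, because it solves a linear equation. Write $K=G^{-1}=S+Z$, with $S$ symmetric and $Z$ skew-symmetric, and put $U=KK^T$. Initially $S\ge(m/M^2)I$ and $\|K\|\le1/m$. By (6), the equation $\dot K=KP$ becomes

$$\dot K=\mathcal A_tK+(a-b)I,\qquad \mathcal A_tX=cGXG^T+(b-c)(GX+XG^T)+\lambda X.\tag{20}$$

If $c=0$, then $b=0$ and $\dot K=a(I-K)$, which proves the claim. Assume from now on that $c>0$.

For a fixed unit vector $x$, let $w=x^TUx$. By (11),

$$\dot w=2\big(c-(c+\lambda)x^TSx+\lambda w\big),\qquad|x^TSx|\le\sqrt w.\tag{21}$$

The right side is positive for small $w$, and $w(0)\ge M^{-2}$. So $w$ is uniformly bounded below. Hence $\|G(t)\|$ is uniformly bounded and the solution is global.

The evolution generated by $\mathcal A_t$ preserves positivity of Hermitian operators on the complexified space. Indeed, its last two terms generate congruences and its first term is a positive map, so every term of the variation-of-constants series is positive. Since $\mathcal A_t$ commutes with transposition, (20) splits into

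$$\dot S=\mathcal A_tS+(a-b)I,\qquad\dot Z=\mathcal A_tZ.$$

In particular $S\ge0$. Then (21) gives $\dot w\le2c+2|\lambda|(\sqrt w-w)\le C$. Thus $\|K(t)\|\le k(t):=C\sqrt{1+t}$.

Let $\vartheta(t)=\exp\big(-(a-b)\int_0^tdu/k(u)\big)$. Then

$$\frac{d}{dt}(\vartheta S)=\mathcal A_t(\vartheta S)+(a-b)\vartheta\,(I-S/k),$$

and the last term is positive semidefinite. The operators $(M/m)^2\vartheta S\pm iZ$ are positive semidefinite at $t=0$, so they remain so. It follows that $\|Z(t)\|\le Ce^{-\gamma\sqrt t}$.

Operator monotonicity of the square root gives

$$\|U^{1/2}-S\|\le\|U-S^2\|^{1/2}\le(3k\|Z\|)^{1/2}\le Ce^{-\gamma\sqrt t}.$$

Substituting $U^{1/2}$ for $S$ in (11), we find

$$\dot U=-\psi(U)(U-I)+O(e^{-\gamma\sqrt t}),\qquad\psi(u)=\frac{2(c-\lambda\sqrt u)}{1+\sqrt u}.$$

The symmetric operator $\psi(U)$ is at least $2c/(1+k(t))$, whose integral diverges. The error term is integrable. Variation of constants therefore gives $U\to I$ uniformly. Hence $S\to I$, $K\to I$ and $G\to I$.

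**The iterates.** Denote the solution above by $\bar G(t)$, and let $\delta_1$ be the radius of Theorem 1 for some fixed admissible step bound. Choose $T$ such that $\|\bar G(t)-I\|\le\delta_1/2$ for $t\ge T$. Put $\iota_n=\iota(G_n-I)$.

As long as $\|G_n-\bar G(t_n)\|\le1$, equations (4), (5) and (7) give

$$\iota(F_n)\le C\iota_n,\qquad\iota_{n+1}\le(1+C\mu_n)\iota_n,$$

$$G_{n+1}=G_n-\mu_nP(\Delta_n)G_n+O\big(\mu_n(\iota_n+\mu_n)\big).$$

The reduced vector field is Lipschitz on bounded sets. For small $\delta$ and $\bar\mu\le1$, the discrete Gronwall inequality thus yields

$$\|G_n-\bar G(t_n)\|\le C_T(\delta+\bar\mu)\le\min\{1,\delta_1/2\}\qquad\text{whenever }t_n\le T+1.$$

At the first $n$ with $t_n\ge T$ we have $\|G_n-I\|\le\delta_1$. Theorem 1 with $\Pi=0$ completes the proof. ∎

## APPENDIX IV: ERASURE OF FREQUENCY BANDS

Statements about $\omega$ hold almost everywhere. Let $M_1=\max\{M,4\}$ and

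$$\epsilon_n^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|\Delta_n(\omega)\|_F^2\,d\omega,$$

where $\|\cdot\|_F$ is the Frobenius norm. Then $\iota(\Delta_n)\le\epsilon_n\le\sqrt N\,\iota(\Delta_n)$.

**The gain at one frequency.** Suppose that $\|G_n\|\le M_1$. For both algorithms, (7) gives

$$G_{n+1}^{-1}=G_n^{-1}\big(I+\mu_nP(\Delta_n)+O(\mu_n(\epsilon_n+\mu_n))\big).$$

Fix $\omega$ and a unit vector $x\in\mathbb C^N$, and put $z_n=1/|(G_n(\omega)^{-1})^*x|$. The extreme values of $z_n$ over $x$ are the extreme singular values of $G_n(\omega)$. Using (11) and $|x^*G_n(\omega)^{-1}x|\le1/z_n$, we obtain

$$\frac{z_n^2}{z_{n+1}^2}\ge1+2\mu_nc\,(1-z_n)(\sigma_*-z_n)-C\mu_n(\epsilon_n+\mu_n).$$

The quadratic $(1-z)(\sigma_*-z)$ is bounded below everywhere, and it is bounded below by a positive constant on $[0,\sigma]\cup[2,\infty)$. Consequently, for $\epsilon_n$ and $\bar\mu$ small enough,

$$z_{n+1}\le2z_n\ \text{ always},\qquad z_{n+1}\le e^{-\gamma\mu_n}z_n\ \text{ if }z_n\le\sigma\text{ or }z_n\ge2.\tag{22}$$

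In particular $\|G_{n+1}\|\le M_1$. Also, (22) implies (13), by taking the vector $x$ that minimizes $z_0$. It remains to show that $\epsilon_n$ stays small.

**The interference.** Suppose that $\epsilon_j\le A\epsilon_0$ for $j\le n$. The constant $A\ge1$ is fixed below, and $\delta$ is then chosen to make $A^2\epsilon_0$ sufficiently small. By (22), $\|G_j\|\le M_1$ for $j\le n+1$.

By (7), $\iota(F_j)\le C\epsilon_j$. Equations (4), (5) and (8) then give

$$\|\operatorname{dg}\Delta_{j+1}\|\le(1-\mu_j\kappa)\|\operatorname{dg}\Delta_j\|+C\mu_jA^2\epsilon_0^2.$$

Hence $\|\operatorname{dg}\Delta_j\|\le2\epsilon_0$. By (7), $\|F_j-P(\Delta_j)\|\le C\epsilon_0$ for $j\le n$, with $C$ independent of $A$.

Put $d_j(\omega)=\|\Delta_j(\omega)\|_F$. If $\mu(a+b)\le1$, the map $X\mapsto X-\mu(aX+bX^*)$ contracts the Frobenius norm by the factor $1-\mu(a-b)$. Evaluating (5) at $\omega$ therefore gives

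$$d_{j+1}\le(1-\mu_j(a-b))\,d_j+C_1\mu_j(d_j^2+\epsilon_0),$$

with $C_1$ independent of $A$.

Let $r=(a-b)/(2C_1)$ and assume $\epsilon_0\le r^2$. At frequencies where $d_0\le r$, induction gives $d_j\le\max\{d_0,\epsilon_0/r\}$ for $j\le n+1$. The remaining frequencies have normalized measure at most $\epsilon_0^2/r^2$, and there $d_{n+1}^2\le N(M_1+1)^2$. Integrating,

$$\epsilon_{n+1}^2\le\Big(1+\frac{1+N(M_1+1)^2}{r^2}\Big)\epsilon_0^2.$$

Define $A^2$ to be the factor in parentheses. This closes the induction and proves Theorem 3. ∎
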